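\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Counting Potential Schedules for the Airplane Refueling Problem on Random and Worst-Case Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting Potential Schedules}
\institute{}
\maketitle

\begin{abstract}
The airplane refueling problem $1||\sum w_j(-1/C_j)$ is NP-hard, yet the recursive algorithm of Li, Hu, Luo and Cui solves random instances with thousands of jobs. Its running time is bounded in terms of the number $K$ of schedules that obey the dominance rules. We determine how $K$ grows.

Assume that the processing times are within a fixed factor of each other and that the weights are independent and have densities. We define a parameter $\kappa$ of these densities and prove $\E K\le e^{\bigO(\kappa)}$. This is matched by $K\ge e^{\Omega(\kappa)}$ for i.i.d.\ jobs with non-constant $p_j$ and independent log-concave $\ln(w_j/p_j)$, provided $\kappa/n$ is small. With high probability, $\ln K=\Theta(\sqrt{\ln n}/\sigma)$ on the standard lognormal benchmark with fixed $\sigma\le1$, and $\ln K=\Theta(\sqrt n)$ when the ratios $w_j/p_j$ are uniform.

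Under the assumptions of the upper bound, a new exact algorithm takes expected time $\bigO(n\log n)+e^{\bigO(\kappa)}$ on a real RAM, for airplane refueling and for every fixed monomial cost. This is $\bigO(n\log n)$ when arbitrary weights are perturbed by lognormal noise of fixed variance. Finally, over all tie-free instances, the worst-case running time of the recursive algorithm is $(1+\sqrt2)^n$ up to polynomial factors.
\end{abstract}

\section{Introduction}

In the \emph{airplane refueling problem}, which goes back to Gamow and Stern~\cite{GS58}, a fleet takes off together and shares fuel in flight. The airplanes leave one at a time, and the order of departure should maximize the range of the last one. Large random instances are solved exactly in practice. This paper explains why, and identifies random instances on which the same method fails.

\subsubsection{Problem definition}
Airplane $j$ has tank volume $w_j>0$ and consumption rate $p_j>0$. Regard it as a job of weight $w_j$ and processing time $p_j$, and reverse the order of departure. The task is then to sequence a set $J$ of $n$ jobs on one machine so as to minimize
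\[
  \sum_{j\in J} w_j f(C_j),\qquad f(t)=-1/t,
\]
where $C_j$ is the completion time of $j$. We write $t_j=C_j-p_j$ for its start time.

\subsubsection{Dominance properties}
Li, Hu, Luo and Cui~\cite{LHLC} compare jobs through the function
\[
  \varphi_j(t)=\frac{w_j}{p_j(p_j+t)}.
\]
Of two adjacent jobs processed from time $t$, the one with the larger $\varphi(t)$ should go first. V\'asquez~\cite{Vas} proved a version of this rule for jobs that are not adjacent. A schedule obeying the rule for all pairs is a \emph{potential schedule}, and $K$ denotes the number of these schedules.

The algorithm \textsc{FastSchedule} of~\cite{LHLC} finds an optimum in time $\bigO(n^2(\log n+K))$. It was tested with up to $3000$ jobs on the benchmark of H\"ohn and Jacobs~\cite{HJ}. There $p_j$ is uniform on $\{1,\dots,100\}$ and $w_j=p_j2^{N(0,\sigma^2)}$. The experiments show that $K$ tracks the running time and tends to grow as $\sigma$ decreases, but \cite{LHLC} does not determine the size of $K$.

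\subsubsection{Related work}
Harks~\cite{Harks} recently proved the problem NP-complete. Gamzu and Segev~\cite{GaSe} gave a polynomial-time approximation scheme. Lomachenko and Enikeev~\cite{LE} showed that choosing jobs greedily by $\varphi$ is a $1/2$-approximation, and implemented it in time $\bigO(n\log n)$. Gmeiner and Schulz~\cite{GmSc} linked the problem to block stacking and robust appointment scheduling. For the costs $f(t)=t^\beta$, dominance rules were developed and evaluated experimentally in~\cite{BDTV,DV,HJ}.

Cui and Li~\cite{CL} ask whether \textsc{FastSchedule} is polynomial or exponential. They count a family of orders that contains all potential schedules. They state that it has at most $2^{n-2}$ members, and polynomially many when all $w_j/p_j$ lie in a fixed interval. Theorem~\ref{thm:worst} and Corollary~\ref{cor:examples} show that neither statement holds.

Our upper bounds hold in the smoothed setting of Spielman and Teng~\cite{ST}, where an adversary chooses the instance before it is perturbed. The closest analogue is the bound of Beier and V\"ocking~\cite{BV} on the expected number of Pareto-optimal knapsack solutions.

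\subsubsection{Our contribution}
Fix $b\ge1$ and let the processing times be arbitrary numbers in $[1,b]$. Suppose that the variables $x_j=\ln(p_j/w_j)$ are independent, with densities $\rho_j$ and distribution functions $F_j$. For $\kappa\ge1$, call the instance \emph{$\kappa$-regular} if
\begin{equation}\label{eq:regular}
  \rho_j(x)\le\kappa\bigl(F_j(x)+\kappa/n\bigr)\qquad\text{for all $j$ and almost all $x$.}
\end{equation}
Shifting $x_j$ preserves this condition. It therefore restricts only the noise, and leaves the unperturbed weights free. Typical values are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
Law of $x_j$, up to a shift & A valid $\kappa$\\
\midrule
Laplace with scale $\sigma\le1$ & $1/\sigma$\\
Gaussian with standard deviation $\sigma\le1$ & $\bigO(\sqrt{\ln n}/\sigma)$\\
Any density bounded by $\phi\ge1$ & $\sqrt{\phi n}$\\
\bottomrule
\end{tabular}
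\end{center}

We prove four results.
\begin{enumerate}
\item Every $\kappa$-regular instance has $\E K\le e^{\bigO(\kappa)}$ (Theorem~\ref{thm:upper}). There is no further dependence on $n$. Under Laplace noise of fixed scale, $\E K$ stays bounded however large the fleet is.

\item The exponent has the right order. Suppose that the jobs are i.i.d., that $p_j$ is not constant, and that $x_j$ is log-concave and independent of $p_j$. If the least valid $\kappa$ is at most a small multiple of $n$, then with probability $1-\bigO(e^{-\Omega(\kappa)})$ both $K$ and the running time of \textsc{FastSchedule} are $e^{\Omega(\kappa)}$ (Theorem~\ref{thm:lower}). On the benchmark, for a constant $C$ and all $C/n\le\sigma\le1$, this gives
\[
  \ln K=\Theta\bigl(\sqrt{\ln(n\sigma)}/\sigma\bigr)\quad\text{with high probability.}
\]

\item A new algorithm solves $\kappa$-regular instances exactly in expected time $\bigO(n\log n)+e^{\bigO(\kappa)}$ on a real RAM (Theorem~\ref{thm:time}). Under Gaussian noise of fixed variance this is the cost of sorting. The result covers a class of smooth costs that includes $1||\sum w_jC_j^\beta$ for every fixed $\beta>0$.

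\item Over all tie-free instances, with unrestricted processing times, the worst-case running time of \textsc{FastSchedule} is $(1+\sqrt2)^n$ up to polynomial factors (Theorem~\ref{thm:worst}).
\end{enumerate}
The constants in the first three results depend on $b$ and are large. The results describe growth rates and do not predict timings.

The idea behind the first result is as follows. Near position $k$, regularity separates the logarithms of consecutive priorities by about $1/(\kappa k)$ or more. Moving a job by a few places changes their differences by only about $1/k^2$. Two jobs alone have a unique potential order, so an ambiguity needs two small gaps. This has probability about $(\kappa/k)^2$, and $\sum_k\min\{1,(\kappa/k)^2\}=\bigO(\kappa)$. The proof must also handle two difficulties: the start times depend on the schedule, and a short job may fit both at the very beginning and much later.

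\subsubsection{Organization}
Section~\ref{sec:pre} recalls the recursion and introduces priorities for general costs. Section~\ref{sec:tech} contains the structural and probabilistic lemmas. Section~\ref{sec:K} counts potential schedules, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

Let $p(A)=\sum_{j\in A}p_j$. A \emph{subproblem} $(J',t)$ asks to schedule $J'\subseteq J$ from a time $t=p(A)$, where $A\subseteq J\setminus J'$. Whenever we discuss potential schedules, $f(t)=-1/t$ and the instance is \emph{tie-free}: $\varphi_i(p(A))\ne\varphi_j(p(A))$ for all $i\ne j$ and $A\subseteq J$. Our random instances are almost surely tie-free. The definition of~\cite{LHLC} then reads as follows.

\begin{definition}[Potential schedule]\label{def:pot}
A schedule is potential if, whenever $i$ precedes $j$, we have $\varphi_i(s)>\varphi_j(s)$ for some $s\in[t_i,t_j-p_i]$.
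\end{definition}

\subsubsection{The recursion}
Given $(J',t)$ with $|J'|\ge2$, let $\alpha\in J'$ maximize $\varphi_\alpha(t)$. Split $J'\setminus\{\alpha\}$ into $J_l$ and $J_r$, and put $\tau=t+p(J_l)$. Call the split \emph{admissible} if
\[
  \varphi_j(\tau-p_j)>\varphi_\alpha(\tau-p_j)\ \ (j\in J_l),\qquad
  \varphi_\alpha(\tau)>\varphi_j(\tau)\ \ (j\in J_r).
\]
For each admissible split, \textsc{FastSchedule} calls itself on $(J_l,t)$ and $(J_r,\tau+p_\alpha)$. Subproblems with at most one job are solved directly. Let $K(J',t)$ be the number of potential schedules and $N(J',t)$ the number of calls, including the first. Put $N=N(J,0)$. Part (i) of the next lemma is due to~\cite{LHLC}; we include a short proof.

\begin{lemma}\label{lem:rec}
\begin{enumerate}
\item[(i)] $K(J',t)=\sum K(J_l,t)\,K(J_r,\tau+p_\alpha)$, summed over admissible splits.
\item[(ii)] The split with $J_l=\emptyset$ is admissible. The sizes $|J_l|$ of two distinct admissible splits differ by at least two.
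\item[(iii)] $1\le K(J',t)\le4^{|J'|}$, and $K(J',t)=1$ if $|J'|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ne\alpha$, the ratio $\varphi_j/\varphi_\alpha$ is monotone and is below $1$ at time $t$. Hence the pairs containing $\alpha$ satisfy Definition~\ref{def:pot} exactly when the split is admissible. In that case a pair $i\in J_l$, $j\in J_r$ satisfies it too, since $\varphi_i>\varphi_\alpha>\varphi_j$ at time $\tau-p_i\in[t_i,t_j-p_i]$. This proves (i).

The empty set is admissible by the choice of $\alpha$. An admissible $J_l$ equals $\{j\in J':\varphi_j(\tau)>\varphi_\alpha(\tau)\}$, so these sets are nested. If $J_l$ and $J_l\cup\{j\}$ with $j\notin J_l$ were both admissible, we would have both $\varphi_\alpha(\tau)>\varphi_j(\tau)$ and the reverse. This proves (ii). By (i) and (ii), $K(J',t)$ is at most the Catalan number of order $|J'|$, and (iii) follows.
\qed
\end{proof}

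\subsubsection{Auxiliary function}
Call a cost function $f\in C^3(0,\infty)$ \emph{moderate} if $f'>0$ and, for some constant $\gamma$, the function $\ell=\ln f'$ satisfies
\[
  |\ell'(t)|\le\gamma/t,\qquad |\ell''(t)|\le\gamma/t^2 .
\]
Examples are $t^\beta/\beta$ for $\beta\ne0$, $\ln t$, and $-1/(t+u)$ for $u\ge0$. The last one arises in robust appointment scheduling~\cite{GmSc}. Except in Section~\ref{sec:worst}, we assume that $f$ is moderate and that $p_j\in[1,b]$. Implicit constants may depend on $b$ and $\gamma$.

A schedule is \emph{stable} if no exchange of two adjacent jobs lowers its cost. Optimal schedules and potential schedules are stable. For a constant $H$, define
\[
  g_j(t)=x_j-\frac{p_j}{2}\,\ell'(t+1)-\frac{H}{t+1}.
\]

\begin{lemma}\label{lem:key}
If $H=H(b,\gamma)\ge1$ is large enough, then for all $j$ and $t\ge0$,
\[
  0\le g_j'(t)\le\frac{2H}{(t+1)^2},\qquad x_j-2H\le g_j(t)\le x_j ,
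\]
and the values $g_j(t_j)$ are nondecreasing along every stable schedule.
\end{lemma}

\begin{proof}
If $H\ge b\gamma$, then $(t+1)^2g_j'(t)\in[H/2,2H]$. Since $g_j(t)\to x_j$ as $t\to\infty$, the displayed bounds follow.

For $s\ge1$ and $p\in[1,b]$, expanding $\ell$ around $s+p/2$ and integrating $e^\ell$ gives
\[
  \ln\frac{f(s+p)-f(s)}{p}=\ell(s+p/2)+\bigO(s^{-2}).
\]
Let $i$ start at time $t$ and be followed directly by $j$. With $T=t+p_i+p_j$, stability says that $w_j(f(T)-f(t+p_j))\le w_i(f(T)-f(t+p_i))$. Divide by $p_ip_j$, take logarithms, and expand around $t+1$. For some $C_0=C_0(b,\gamma)$ we obtain
\[
  x_i-x_j\le\frac{p_i-p_j}{2}\,\ell'(t+1)+\frac{C_0}{(t+1)^2}.
\]
Thus $g_i(t)\le g_j(t)+C_0/(t+1)^2$. Moreover $g_j(t+p_i)-g_j(t)\ge H/(4(t+1)^2)$, because $p_i\ge1$. So $g_i(t)\le g_j(t+p_i)$ once $H\ge4C_0$.
\qed
\end{proof}

We fix such an $H$ and put
\[
  B=16Hb,\qquad m=\lceil2^{22}eB\kappa\rceil=\bigO(\kappa).
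\]

\subsubsection{Random instances}
Integrating \eqref{eq:regular} gives
\begin{equation}\label{eq:shift}
  F_j(x+s)+\kappa/n\le e^{\kappa s}\bigl(F_j(x)+\kappa/n\bigr)\qquad(s\ge0).
\end{equation}
We also use the Chernoff bounds for a sum of independent indicators. If its mean is at least $v$, it is below $v/2$ with probability at most $e^{-v/8}$. If its mean is at most $v$, it exceeds $2v$ with probability at most $e^{-v/3}$.

\section{Technical lemmas}\label{sec:tech}

We treat the first $m$ positions of a schedule separately from the others. The first two lemmas are deterministic, and the last two use regularity.

\subsection{Initial sets of a schedule}

Let $Q=(1+2b)^\gamma$ and $\Gamma=2Q$. Write $j\to i$ if $x_j+\Gamma|p_i-p_j|<x_i$. This is a strict partial order. A set $A\subseteq J$ is \emph{closed} if $i\in A$ and $j\to i$ imply $j\in A$. The next lemma is a coarse dominance rule, proved by exchanges of the kind used in~\cite{BDTV,Vas}.

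\begin{lemma}\label{lem:closed}
Every initial segment of an optimal or potential schedule is closed.
\end{lemma}

\begin{proof}
Let $i$ precede $j$. We show that $x_i-x_j\le\Gamma|p_i-p_j|$. In a potential schedule, $x_i-x_j<\ln\frac{s+p_j}{s+p_i}\le|p_i-p_j|$ for some $s\ge0$. Now let the schedule be optimal.

If $p_j\le p_i$, exchanging $i$ and $j$ delays no third job, and $j$ then finishes by time $C_i$. So $w_j\le w_i$, and $x_i-x_j\le\ln(p_i/p_j)\le p_i-p_j$.

Otherwise let $\delta=p_j-p_i>0$ and $\Phi=f(C_j)-f(C_i)$. Let $M$ be the set of jobs between $i$ and $j$. Moving $i$ directly behind $j$ does not help, so
\[
  \sum_{k\in M}w_k\bigl(f(C_k)-f(C_k-p_i)\bigr)\le w_i\Phi .
\]
On a subinterval of $[1,\infty)$ of length $2b$, the derivative $f'$ varies by a factor of at most $Q$. Hence delaying $M$ by $\delta$ costs at most $Q\delta w_i\Phi$. Since $C_j\ge C_i+\delta+1$, the same fact gives $f(C_j)-f(C_i+\delta)\ge\Phi/(1+Q\delta)$. Exchanging $i$ and $j$ does not help either, so $w_j\Phi/(1+Q\delta)\le(1+Q\delta)w_i\Phi$. Thus $x_i-x_j\le\ln(w_j/w_i)\le2Q\delta$.
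\qed
\end{proof}

\subsection{Cutting a subproblem into blocks}

Consider a subproblem $(J',p(A))$, and number its positions $|A|+1,\dots,|A|+|J'|$. We build its \emph{reference order} from the last position backwards. When position $k$ is to be filled, let $e_k$ be $p(A)$ plus the total length of the unplaced jobs. Place there an unplaced job that maximizes $g_j(e_k)$, and call this maximum $y_k$.

The job in position $k$ occupies $[e_{k-1},e_k]$, where $e_{|A|}=p(A)$, and $e_k\ge k$. Since every $g_j$ is nondecreasing, $y_k\le y_{k+1}$. Call the cut after position $k$ \emph{clean} if
\begin{equation}\label{eq:clean}
  y_j-y_i>B\,(1/i-1/j)\qquad\text{for all positions }i\le k<j .
\end{equation}
The clean cuts divide the reference order into \emph{blocks}.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(i)] Every stable schedule of the subproblem processes the blocks one after another, in the reference order.
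\item[(ii)] A block with positions $a,\dots,a+r$ satisfies $y_{a+r}-y_a\le\dfrac{2Br}{a(a+r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify each job with its reference position.

(i) Suppose that a stable schedule does not respect the cut after $k$. Let $j$ be its first job with $j>k$, and $i$ its last job with $i\le k$. Then $j$ precedes $i$. Let $i'$ and $j'$ be the smallest and the largest job in the stretch from $j$ to $i$, so that $i'\le k<j'$.

All jobs below $i'$ come before the stretch, and all jobs above $j'$ come after it. The stretch is therefore processed within $[e_{i'-1},e_{j'}]$. On this interval each $g$ varies by at most
\[
  \sum_{l=i'}^{j'}\frac{2Hb}{l(l+1)}\le4Hb\Bigl(\frac1{i'}-\frac1{j'}\Bigr)=:L .
\]
So $|g_l(t_l)-y_l|\le L$ for every job $l$ of the stretch. Job $j'$ comes before $i$, and $i'$ comes after $j$. Lemma~\ref{lem:key} gives $y_{j'}\le y_i+2L$ and $y_{i'}\ge y_j-2L$. As $y_i\le y_j$, we get $y_{j'}-y_{i'}\le4L=B(1/i'-1/j')$. Hence the cut is not clean.

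(ii) Each cut inside the block is spanned by a pair $i<j$ that violates \eqref{eq:clean}. Such a pair spans no clean cut, so it lies in the block. A minimal family of these intervals covering all cuts of the block covers each cut at most twice. Summing over the family gives $y_{a+r}-y_a\le2B(1/a-1/(a+r))$.
\qed
\end{proof}

\subsection{Large blocks are rare}

For $A\subseteq J$, consider the blocks of $(J\setminus A,p(A))$ that begin after position $m$ and have at least three jobs. Let $D_A$ be the total number of jobs in them.

\begin{lemma}\label{lem:rare}
In a $\kappa$-regular instance, $\E\,16^{D_A}\le e^{\bigO(\kappa)}$ for every fixed $A$.
\end{lemma}

\begin{proof}
Call job $j$ \emph{ordinary} if $F_j(x_j)\ge\kappa/n$, and let $Y$ count the other jobs. Then $\E z^Y\le e^{z\kappa}$ for $z\ge1$. Put $\Delta_k=y_{k+1}-y_k\ge0$.

We reveal the reference order backwards. Condition on the jobs in the positions above $k$ and on their values. This fixes $e_k$ and $y_{k+1}$. The unplaced $x_j$ remain independent, and each is conditioned only to lie below some threshold $\theta_j$. At a point $x<\theta_j$ with $F_j(x)\ge\kappa/n$, its conditional density is
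\[
  \rho_j(x)/F_j(\theta_j)\le\rho_j(x)/F_j(x)\le2\kappa .
\]
At most $k$ jobs are unplaced. So the conditional law of $\Delta_k$, restricted to the event that position $k$ receives an ordinary job, has density at most $2\kappa k$. By successive conditioning, for every set $I$ of positions below $n$ and every Borel set $\Omega\subseteq\mathbb R^I$,
\begin{equation}\label{eq:gaps}
  \Pr\bigl[\text{$I$ holds only ordinary jobs and }(\Delta_k)_{k\in I}\in\Omega\bigr]
  \le\operatorname{vol}(\Omega)\prod_{k\in I}2\kappa k .
\end{equation}

Consider a block $a,\dots,a+r$ counted by $D_A$, so $r\ge2$. Call it \emph{tight} if more than half of the positions $a,\dots,a+r-1$ hold ordinary jobs. The counted blocks that are not tight contain at most $3Y$ jobs in total. Let $D'$ count the jobs in tight blocks. By the Cauchy--Schwarz inequality it suffices to bound $\E\,256^{D'}$.

A \emph{pattern} is a triple $(a,r,I)$ with $a>m$, $r\ge2$, $a+r\le n$, $I\subseteq\{a,\dots,a+r-1\}$ and $s:=|I|>r/2$. Note that $s\ge2$ and $r+1\le2s$. The pattern \emph{occurs} if $I$ holds only ordinary jobs and $\sum_{k\in I}\Delta_k\le2Br/(a(a+r))$. By \eqref{eq:gaps}, the probability that several patterns on disjoint intervals all occur is at most the product of their factors
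\[
  \frac{(2\kappa(a+r))^s}{s!}\Bigl(\frac{2Br}{a(a+r)}\Bigr)^s\le\Bigl(\frac{8eB\kappa}{a}\Bigr)^s .
\]
By Lemma~\ref{lem:blocks}(ii), the tight blocks yield such a family of occurring patterns. There are at most $4^s$ patterns with given $a$ and $s$. Summing over all families and using the choice of $m$,
\[
  \E\,256^{D'}\le\prod_{a>m}\Bigl(1+\sum_{s\ge2}4^s\,256^{2s}\Bigl(\frac{8eB\kappa}{a}\Bigr)^s\Bigr)
  \le\prod_{a>m}\Bigl(1+\frac{m^2}{a^2}\Bigr)\le e^m .
\]
\qed
\end{proof}

\subsection{Summing over closed sets}

Lemma~\ref{lem:rare} concerns a fixed set $A$, whereas the closed sets depend on all the weights. The next lemma handles this dependence.

\begin{lemma}\label{lem:sum}
Consider a $\kappa$-regular instance and an integer $0\le s\le m$. For each $A\subseteq J$ with $|A|=s$, let $Z_A\ge0$ be a function of $(x_j)_{j\notin A}$ with $\E Z_A^2\le M^2$. Then
\[
  \E\sum_{A\text{ closed},\ |A|=s}Z_A\le Me^{\bigO(\kappa)} .
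\]
\end{lemma}

\begin{proof}
Divide the jobs into $d=\bigO(\kappa)$ classes such that processing times within a class differ by at most $1/(\Gamma\kappa)$. If $A$ is closed, then $x_i\le x_l+1/\kappa$ whenever $i\in A$ and $l\notin A$ are in the same class.

Fix $A$ and condition on $x_A=(x_i)_{i\in A}$. Let $\pi_l$ be the conditional probability that a job $l\notin A$ violates one of these inequalities. By Cauchy--Schwarz and independence,
\[
  \E\bigl[\mathbf 1_{\{A\text{ closed}\}}Z_A\mid x_A\bigr]
  \le M\prod_{l\notin A}(1-\pi_l)^{1/2}\le M\prod_{l\notin A}(1-\pi_l/2).
\]
To interpret the last product, toss a fair coin for each job $j$, and let $x'_j$ be $x_j$ or $+\infty$ accordingly. For $i\in A$, let $\theta_i$ be the least $x'_l$ over the jobs $l\notin A$ of its class, with $\min\emptyset=+\infty$. The product is the conditional probability that $x_i\le\theta_i+1/\kappa$ for all $i\in A$. By \eqref{eq:shift}, its expectation is
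\begin{align*}
  \E\prod_{i\in A}F_i(\theta_i+1/\kappa)
  &\le(2e)^s\,\E\prod_{i\in A}\Bigl(\frac{F_i(\theta_i)}2+\frac\kappa n\Bigr)\\
  &=(2e)^s\sum_{W\subseteq A}\Bigl(\frac\kappa n\Bigr)^{|W|}
    \Pr\bigl[x'_i<\theta_i\text{ for all }i\in A\setminus W\bigr].
\end{align*}

Now fix $W$ and $x'$, and count the sets $A\supseteq W$ of size $s$ for which the last event holds. In each class, $A\setminus W$ consists of the jobs outside $W$ with the smallest values of $x'$. So $A$ is determined by $d$ nonnegative integers with sum $s-|W|$, and there are at most $2^{s+d}$ choices. Finally, $\sum_{W\subseteq J}(\kappa/n)^{|W|}\le e^\kappa$. The total is at most $M(4e)^s2^de^\kappa$.
\qed
\end{proof}

\section{The number of potential schedules}\label{sec:K}

Throughout this section $f(t)=-1/t$.

\subsection{An upper bound for perturbed instances}

\begin{theorem}\label{thm:upper}
For every $b$ there is a constant $C$ such that every $\kappa$-regular instance with processing times in $[1,b]$ satisfies $\E K\le e^{C\kappa}$.
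\end{theorem}

\begin{proof}
If $n\le m$, use Lemma~\ref{lem:rec}(iii). Otherwise the first $m$ jobs of a potential schedule form a closed set $A$, by Lemma~\ref{lem:closed}. They have at most $4^m$ potential orders. The rest of the schedule is stable, so it respects the blocks of $(J\setminus A,p(A))$. By Lemma~\ref{lem:rec}(iii), these blocks together have at most $4^{D_A}$ potential orders. Hence
\[
  K\le4^m\sum_{A\text{ closed},\ |A|=m}4^{D_A}.
\]
Apply Lemma~\ref{lem:sum} with $Z_A=4^{D_A}$, using Lemma~\ref{lem:rare}.
\qed
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $\mu$ be a distribution on $[1,b]$ that is not a point mass. There is $c=c(\mu,b)>0$ with the following property. Let all $p_j$ and $x_j$ be independent. Let each $p_j$ have law $\mu$, and let the $x_j$ have a common log-concave density $\rho$, which may depend on $n$. Let $\kappa\ge1$ be the least number satisfying \eqref{eq:regular}. If $\kappa\le cn$, then
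\[
  \Pr\bigl[K\ge e^{c\kappa}\text{ and }N\ge e^{c\kappa}\bigr]\ge1-c^{-1}e^{-c\kappa}.
\]
\end{theorem}

For small $c$ the statement is trivial when $\kappa<2$, so we assume $\kappa\ge2$. Let $F$ be the distribution function of $\rho$. Log-concavity enters only through the next lemma.

\begin{lemma}\label{lem:density}
If $\kappa\le nF(x)\le n/2$, then $n\rho(x)\ge\kappa^2/8$.
\end{lemma}

\begin{proof}
The function $\psi(v)=\rho(F^{-1}(v))$ is positive on $(0,1)$. It is concave, since its right derivative is $(\ln\rho)'\circ F^{-1}$. As $\kappa/2$ fails \eqref{eq:regular}, some $v_0$ has $\psi(v_0)>\frac\kappa2(v_0+\frac\kappa{2n})$. Let $\kappa/n\le v\le1/2$. If $v\le v_0$, then $\psi(v)\ge\frac v{v_0}\psi(v_0)\ge\kappa^2/(2n)$. Otherwise $\psi(v)\ge\frac{1-v}{1-v_0}\psi(v_0)\ge\kappa^2/(8n)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We follow the branch on which $J_l$ is always empty, and find $\Omega(\kappa)$ places where a second branch leads back to a subproblem of the first. Constants depend only on $\mu$ and $b$. Put
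\[
  h_j(t)=x_j+\ln\frac{t+p_j}{t+b}.
\]
Then $\varphi_i(t)>\varphi_j(t)$ if and only if $h_i(t)<h_j(t)$. Moreover,
\[
  0\le h_j'(t)\le b/(t+1)^2,\qquad x_j-b/(t+1)\le h_j(t)\le x_j .
\]
Number the jobs greedily: job $k$ starts at time $s_k$ and minimizes $h(s_k)$ among the remaining jobs. The values $z_k=h_k(s_k)$ increase, and $k-1\le s_k\le b(k-1)$.

Choose $p^-<p^+$ and $\pi>0$ such that $\mu[1,p^-]\ge\pi$ and $\mu[p^+,b]\ge\pi$. Call a job \emph{short} if $p_j\le p^-$ and \emph{long} if $p_j\ge p^+$. Set
\[
  k_0=\lceil10b\kappa\rceil,\qquad V=\frac{4k_0}{\pi},\qquad
  \omega=\frac{3b^2}{k_0^2},\qquad \eta=\frac{p^+-p^-}{(20bV)^2}\le\omega .
\]
For small $c$, the number $n$ is large and $19V\le n/2$.

\smallskip\noindent\emph{There are many trials.}
Call job $j$ \emph{marked} if it is short and $V\le nF(x_j)\le2V$. Call step $k$ a \emph{trial} if $k_0\le k\le19V$ and job $k$ is marked. Except with probability $2e^{-\Omega(\kappa)}$, at least $2k_0$ jobs are marked and at most $18V$ jobs have $nF(x_j)\le9V$.

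Suppose this holds, and let $k\ge k_0$ be marked. For $k_0\le i\le k$ we have $x_i\le z_i+b/k_0\le x_k+1/\kappa$. By \eqref{eq:shift}, $nF(x_i)\le e(2V+\kappa)\le9V$. Hence $k\le k_0+18V\le19V$, and there are at least $k_0$ trials.

\smallskip\noindent\emph{A success doubles the count.}
Trial $k$ \emph{succeeds} if jobs $k+1$ and $k+2$ are long, both have $h(s_k)<z_k+\eta$, and $z_{k+3}>z_k+2\omega$. We use two bounds. Every $h_j$ increases by at most $\omega$ on $[s_k,s_k+3b]$. For long $j$, the derivative of $h_j-h_k$ is $-(p_j-p_k)/((t+p_j)(t+p_k))$, so this difference decreases everywhere, and by at least $\eta$ on $[s_k,s_k+1]$.

After a success, consider the split $J_l=\{k+1,k+2\}$ of $(\{k,\dots,n\},s_k)$, where $\alpha=k$. For $j\in J_l$ we have $\tau-p_j\ge s_k+1$, so $h_j<h_k$ at time $\tau-p_j$. For $j\ge k+3$,
\[
  h_j(\tau)\ge z_{k+3}-\omega>z_k+\omega\ge h_k(\tau).
\]
The split is therefore admissible. Write $K_k=K(\{k,\dots,n\},s_k)$. Lemma~\ref{lem:rec} gives $K_k\ge K_{k+1}$ always, and $K_k\ge K_{k+1}+K_{k+3}\ge2K_{k+3}$ after a success. The same inequalities hold for the numbers of calls. Successes are at least three steps apart, so $S$ successes imply $K,N\ge2^S$.

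\smallskip\noindent\emph{A trial succeeds with constant probability.}
Let $\nu$ be the law of one job $(p,x)$. Condition on the first $k$ greedy jobs, where $k$ is a trial. The other jobs are independent, with law $\nu$ conditioned on
\[
  U=\{h(s_i)>z_i\text{ for all }i\le k\}.
\]
Every long job with $h(s_k)>z_k$ belongs to $U$. Indeed, $h-h_k$ decreases, so $h(s_i)>h_k(s_i)\ge z_i$ for $i\le k$. Define
\[
  G=\{\text{long},\ z_k<h(s_k)<z_k+\eta\}\subseteq U,\qquad
  G'=\{z_k<h(s_k)\le z_k+2\omega\}.
\]
Every $(p,x)\in G'$ has $|x-x_k|\le b/k_0+2\omega\le1/\kappa$. By \eqref{eq:shift}, such an $x$ satisfies $\kappa\le nF(x)\le9V$. Lemma~\ref{lem:density} and \eqref{eq:regular} then give $\kappa^2/8\le n\rho(x)\le10V\kappa$. Consequently,
\[
  \nu(G)\ge\frac{\pi\eta\kappa^2}{8n}=\Omega(1/n),\qquad
  \nu(G')\le\frac{20\omega V\kappa}{n}=\bigO(1/n).
\]
Also $\nu(U)\ge\pi/2$, since $U$ contains all long jobs with $F(x)>1/2$.

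Suppose that exactly two remaining jobs lie in $G'$ and that both lie in $G$. Throughout $[s_k,s_k+3b]$ their values of $h$ are below $z_k+2\omega$, and the values of the other remaining jobs are above it. So the trial succeeds. This event has conditional probability at least
\[
  \binom{n-k}{2}\,\nu(G)^2\,\bigl(1-2\nu(G')/\pi\bigr)^n\ge c_1
\]
for a constant $c_1>0$.

The outcome of trial $k$ is determined by step $k+3$. If the next trial comes earlier, then trial $k$ has already failed, because a short job was chosen. So each outcome is known by the time of the next trial. If there are fewer than $k_0$ trials, pad them with independent coins of bias $c_1$. The number of successes then dominates a binomial variable with parameters $k_0$ and $c_1$. The Chernoff bound gives $S\ge c_1k_0/2$ except with probability $3e^{-\Omega(\kappa)}$.
\qed
\end{proof}

\begin{corollary}\label{cor:examples}
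Let the $p_j$ be independent and uniform on $\{1,\dots,100\}$. Let the ratios $w_j/p_j$ be i.i.d.\ and independent of the $p_j$. There is a constant $C$ such that the following hold with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $w_j/p_j=2^{N(0,\sigma^2)}$ and $C/n\le\sigma\le1$, then $\ln K=\Theta(\sqrt{\ln(n\sigma)}/\sigma)$. In this range, \textsc{FastSchedule} takes time at most $n^{2+o(1)}$ for fixed $\sigma$, polynomial time for $\sigma=\Omega(1/\sqrt{\ln n})$, and superpolynomial time for $\sigma=o(1/\sqrt{\ln n})$.
\item[(ii)] If $w_j/p_j$ is uniform on a fixed interval $[r_1,r_2]$ with $0<r_1<r_2$, then $K$ and the running time of \textsc{FastSchedule} are both $e^{\Theta(\sqrt n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the Gaussian tail estimate gives $\psi(v)=\Theta(v\sqrt{\ln(1/v)}/\sigma)$ for $v\le1/2$, and $\psi(1-v)=\psi(v)$. For $\kappa\le n/2$ it follows that
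\[
  \sup_v\frac{\psi(v)}{v+\kappa/n}=\Theta\bigl(\sqrt{\ln(n/\kappa)}/\sigma\bigr).
\]
Condition \eqref{eq:regular} asks that this supremum be at most $\kappa$. For large $C$, the least such $\kappa$ is $\Theta(\sqrt{\ln(n\sigma)}/\sigma)$. This value is at most $cn$ and tends to infinity.

In (ii), $\rho(x)=e^{-x}/(r_2-r_1)$ on a bounded interval. This density is log-concave and lies between two positive constants there, so the least $\kappa$ is $\Theta(\sqrt n)$.

Now apply Theorem~\ref{thm:lower}, and apply Theorem~\ref{thm:upper} conditionally on the $p_j$ together with Markov's inequality. The running time is at least $N$, and it is $\bigO(n^2(\log n+K))$ by~\cite{LHLC}.
\qed
\end{proof}

\subsection{The worst case}\label{sec:worst}

In this subsection the processing times are unrestricted. Let $\lambda=1+\sqrt2$. The recurrence behind the upper bound is known from decomposition algorithms for total tardiness~\cite{GSDT}. We show that refueling instances attain it.

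\begin{theorem}\label{thm:worst}
Every tie-free instance has $N<2\lambda^n$. For every even $n$, some tie-free instance has both $N$ and $K$ of order at least $\lambda^n/n^3$.
\end{theorem}

\begin{proof}
We prove $N\le2\lambda^n-1$ by induction over subproblems. The cases $n\le1$ are clear. By Lemma~\ref{lem:rec}(ii), the sums of $\lambda^{|J_l|}$ and of $\lambda^{|J_r|}$ over admissible splits are each at most $\lambda^{n-1}/(1-\lambda^{-2})=\lambda^n/2$. There is at least one split, so $N\le1+2\lambda^n-2$.

For the lower bound, fix integers $k,a\ge0$ and let $t^*=2a+1/2$. The instance has $n=2k+4a+2$ jobs.
\begin{itemize}
\item For $i=1,\dots,2k$ there is a \emph{tiny} job with $p_i=\varepsilon i$ and $w_i=p_i(p_i+t^*)$.
\item For $v=0,\dots,2a$ there is a \emph{pair} of unit jobs, with weights $t^*(1+1/u)$ for $u\in\{2v+\frac13,\,2v+\frac23\}$.
\end{itemize}
A tiny job has $\varphi_i(t)=(t^*+p_i)/(t+p_i)$. Of two tiny jobs, the shorter has the larger $\varphi$ before $t^*$, and the longer has the larger $\varphi$ after $t^*$. A unit job overtakes a tiny job at a time that tends to its parameter $u$ as $\varepsilon\to0$.

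Take $\varepsilon$ so small that the tiny jobs have total length below $1/4$, and both jobs of pair $v$ overtake every tiny job within $(2v+\frac14,2v+\frac34)$. All sums $p(A)$ lie in $\mathbb Z+[0,\frac14)$, so the instance is tie-free.

For $l\le a<r$, a subproblem has \emph{type} $(i,l,r)$ if it consists of the tiny jobs $i,\dots,2k$ and the pairs $l,\dots,r-1$, and starts at time $2l$ plus the length of some tiny jobs below $i$. The whole instance has type $(1,0,2a+1)$. If $i\le2k$, then $\alpha=i$. Consider two kinds of split.
\begin{itemize}
\item For $l\le v\le a$, let $J_l$ consist of the pairs $l,\dots,v-1$. The right subproblem has type $(i+1,v,r)$.
\item For $a<v\le r$, let $J_l$ consist of the pairs $l,\dots,v-1$ and all tiny jobs above $i$. The left subproblem has type $(i+1,l,v)$.
\end{itemize}
In both cases $\tau\in[2v,2v+\frac14)$. The unit jobs in $J_l$ overtake $\alpha$ before $\tau-1$, and those in $J_r$ do so after $\tau$. In the first case $\tau<t^*$. In the second case $\tau-p_j\ge2v>t^*$ for each tiny $j\in J_l$. So all these splits are admissible.

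Choose $k$ tiny jobs to make splits of the first kind, with nondecreasing values $v\in\{0,\dots,a\}$. Let the other $k$ make splits of the second kind, with nonincreasing values $v\in\{a+1,\dots,2a+1\}$. Each choice is a different path in the recursion. By Lemma~\ref{lem:rec},
\begin{equation}\label{eq:worst}
  N,K\ \ge\ \binom{2k}{k}\binom{k+a}{a}^2\ \ge\ \frac1{2k+1}\Bigl(2^k\binom{k+a}{a}\Bigr)^2 .
\end{equation}
The sums $P_s=\sum_{k+2a=s}2^k\binom{k+a}{a}$ satisfy $P_0=1$, $P_1=2$ and $P_s=2P_{s-1}+P_{s-2}$. Hence $P_s\ge\lambda^{s-1}$. Taking $s=n/2-1$ and the largest term of $P_s$ completes the proof.
\qed
\end{proof}

Thus \textsc{FastSchedule} can be exponentially slower than dynamic programming over subsets. With $k=9$ and $a=1$, inequality \eqref{eq:worst} gives $24$ jobs with $K\ge4\,862\,000>2^{22}$. The orders counted in~\cite{CL} are those with $\varphi_i\ge\varphi_j$ at $t_i$ or at $t_j$ whenever $i$ precedes $j$. They include all potential schedules, because $\varphi_i/\varphi_j$ is monotone. So this instance violates the bound $2^{n-2}$.

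\section{Algorithm}\label{sec:alg}

We return to a moderate cost $f$ and processing times in $[1,b]$. We work on a real RAM that evaluates $\ln$, $f$ and $\ell'$ at unit cost. The algorithm is given $H$, $B$, $\Gamma$ and $m$, which depend only on $b$, $\gamma$ and $\kappa$.

\subsection{An exact algorithm for moderate costs}

Let \textsc{Subsets} denote the dynamic program of Held and Karp~\cite{HK}. It solves a subproblem with $s$ jobs in time $\bigO(s2^s)$. If $n\le m$, we apply it to the whole instance. Otherwise we run Algorithm~\ref{alg:block}. The blocks that meet the first $m$ positions may be long, so the algorithm cuts them again after choosing the first $m$ jobs.

\begin{algorithm}
\caption{Block Schedule}\label{alg:block}
\begin{algorithmic}[1]
\State Compute the blocks of $(J,0)$.
\State Solve each block that begins after position $m$ by \textsc{Subsets}.
\State Let $X$ be the union of the other blocks.
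\For{each closed set $A\subseteq X$ with $|A|=m$}
  \State Solve $(A,0)$ by \textsc{Subsets}.
  \State Compute the blocks of $(X\setminus A,p(A))$ and solve each by \textsc{Subsets}.
  \State Concatenate these solutions into a schedule of $X$.
\EndFor
\State \Return the cheapest schedule of $X$ found, followed by the solutions from line 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
For moderate $f$, processing times in $[1,b]$ and any positive weights, Algorithm~\ref{alg:block} returns an optimal schedule.
\end{theorem}

\begin{proof}
Take an optimal schedule. By Lemma~\ref{lem:blocks}(i), it processes $X$ first and then the later blocks in order. Its first $m$ jobs form a closed set $A\subseteq X$, by Lemma~\ref{lem:closed}. By Lemma~\ref{lem:blocks}(i) again, it respects the blocks of $(X\setminus A,p(A))$. For this $A$, the algorithm solves each of these parts optimally at the same start time.
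\qed
\end{proof}

\subsection{Running time of Algorithm~\ref{alg:block}}

\begin{theorem}\label{thm:time}
Fix $b$ and a moderate cost $f$. On every $\kappa$-regular instance with processing times in $[1,b]$, Algorithm~\ref{alg:block} takes expected time $\bigO(n\log n)+e^{\bigO(\kappa)}$. In particular, it takes expected time $\bigO(n\log n)$ if arbitrary weights are multiplied by independent factors $e^{N(0,\sigma^2)}$ with $\sigma>0$ fixed.
\end{theorem}

We first bound the size of $X$. For $|A|\le m$, let $\xi_A$ be the $m$th smallest $x_j$ with $j\notin A$, or $+\infty$ if there is none. Let $R_A$ count the jobs $j\notin A$ with $x_j\le\xi_A+3B$.

\begin{lemma}\label{lem:core}
For every $A$ with $|A|\le m$ we have $|X|\le m+R_A$. In a $\kappa$-regular instance, $\E(m+R_A)^q\le e^{\bigO(\kappa)}$ for every such fixed $A$ and every constant $q$.
\end{lemma}

\begin{proof}
In the reference order of $(J,0)$, positions $m$ and $|X|$ lie in one block. So $y_{|X|}\le y_m+2B$ by Lemma~\ref{lem:blocks}(ii). Every job in a position $k\ge m$ has $x_j\ge y_m$, and hence $y_m\le\xi_A$. Thus each $j\in X$ has $x_j\le y_{|X|}+2H\le\xi_A+3B$. This proves the first claim.

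Let $v\ge2m$. If $n-|A|\le v$, then $R_A\le v$. Otherwise choose $x$ with $\sum_{j\notin A}F_j(x)=v$. Then $\xi_A\le x$ except with probability $e^{-v/8}$. By \eqref{eq:shift}, the expected number of jobs outside $A$ with $x_j\le x+3B$ is at most $2e^{3B\kappa}v$. In either case,
\[
  \Pr\bigl[R_A>4e^{3B\kappa}v\bigr]\le2e^{-v/8}.
\]
Integrating this tail proves the second claim.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:time}]
Up to a term common to all jobs, $g_j(t)$ is a linear function of the point $(x_j,p_j)$. Each step of the reference order is therefore an extreme-point query followed by a deletion. The convex hull structure of Hershberger and Suri~\cite{HS} performs $n$ such steps in total time $\bigO(n\log n)$; it is used in the same way in~\cite{LE}. The clean cuts are then found in linear time, from the prefix maxima and suffix minima of $y_k+B/k$.

Line 2 takes time $\bigO(n+4^{D_\emptyset})$. By Lemma~\ref{lem:rare}, its expectation is $\bigO(n)+e^{\bigO(\kappa)}$.

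The set $X$ is an initial segment of an optimal schedule, so it is closed. Closedness of its subsets can therefore be tested within $X$. Every nonempty closed set arises from a closed set by adding one job. We list the closed subsets of $X$ by increasing size up to $m$, and remove duplicates with a trie. This takes time polynomial in $|X|$ per listed set.

Consider a listed set $A$ of size $m$. The reference order of $(J\setminus A,p(A))$ agrees with that of $(J,0)$ above position $|X|$. In the remaining positions it is the reference order of $(X\setminus A,p(A))$. A cut that is clean for $J\setminus A$ is also clean for $X\setminus A$. So every block in line 6 has at most $\max\{2,D_A\}$ jobs.

By Lemma~\ref{lem:core}, for some absolute constant $q$ the listing and the loop take time
\[
  \bigO\Bigl(2^m\sum_{s=0}^m\ \sum_{A\text{ closed},\ |A|=s}Z_A\Bigr),
  \qquad Z_A=(m+R_A)^q\,2^{D_A}.
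\]
The variable $Z_A$ depends only on the $x_j$ with $j\notin A$. Lemmas~\ref{lem:rare} and~\ref{lem:core}, with Cauchy--Schwarz, give $\E Z_A^2\le e^{\bigO(\kappa)}$. By Lemma~\ref{lem:sum}, the displayed time has expectation $e^{\bigO(\kappa)}$.

For Gaussian noise of fixed variance, the estimate in the proof of Corollary~\ref{cor:examples} allows $\kappa=\bigO(\sqrt{\ln n})$. Then $e^{\bigO(\kappa)}=n^{o(1)}$.
\qed
\end{proof}

\section{Conclusions}\label{sec:con}

For random fleets with comparable consumption rates, one parameter $\kappa$ bounds the expected number of potential schedules. In the setting of Theorem~\ref{thm:lower} it also determines the order of $\ln K$. The benchmark is asymptotically easy because the Gaussian tail spreads out the largest ratios $w_j/p_j$. Uniform ratios lack such a tail, and \textsc{FastSchedule} then needs time $e^{\Theta(\sqrt n)}$. The decomposition behind the count also gives an exact algorithm for every moderate cost. With comparable processing times and lognormal noise of fixed variance, its expected time is that of sorting.

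Our lower bounds concern $K$ and \textsc{FastSchedule}, and do not apply to all exact algorithms. Three questions remain. Does $(\ln K)/\kappa$ converge on the benchmark? What is the correct dependence of $\ln K$ on $b$? Where between $1+\sqrt2$ and $4$ does the worst-case growth rate of $K$ lie?

\end{document}
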